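# Separating the Lovász–Schrijver semidefinite relaxation of the stable set polytope from the strengthened theta body and its iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Escalante, Nasini and Tunçel asked whether the Lovász–Schrijver relaxation $N_+(G)$ always equals the intersection of the near-bipartite polytope with their strengthened theta body. We show that it does not, by a graph with 11 nodes. For a graph with 19 nodes, the equality fails with any polyhedron in place of the near-bipartite polytope. It also fails with any relaxation that respects complete joins in place of the strengthened theta body. Our main result is that, for every $\varepsilon>0$, there are arbitrarily large graphs of bounded degree on which one application of $N_+$ approximates the stability number within a factor $1+\varepsilon$, while linearly many iterations of the operator defining the strengthened theta body leave an integrality gap of at least $51/50-\varepsilon$.

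*Keywords:* Stable set problem, Lift-and-project, Semidefinite programming, Theta body, Integrality gap

## 1. Introduction

The lift-and-project operators $N$ and $N_+$ of Lovász and Schrijver [13] tighten a relaxation of a $0,1$ program by means of a matrix variable. For the stable set problem on a graph $G=(V,E)$, the usual starting point is

$$\mathrm{FRAC}(G):=\{x\in[0,1]^V: x_u+x_v\le 1\ \ \forall uv\in E\}.$$

Its integer hull is the stable set polytope $\mathrm{STAB}(G)$. One application of the linear operator $N$ adds exactly the odd-cycle inequalities [13]. This paper concerns the search for a comparable description of the semidefinite operator $N_+$.

For a convex set $K\subseteq[0,1]^V$, let $\mathrm{cone}(K):=\{\lambda\binom1x:\lambda\ge0,\ x\in K\}$, where the new coordinate has index $0$. A *certificate for $x$ over $K$* is a symmetric positive semidefinite (PSD) matrix $Y$, indexed by $\{0\}\cup V$, such that

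$$Ye_0=\mathrm{diag}(Y)=\binom1x,\qquad Ye_v\in\mathrm{cone}(K)\quad\forall v\in V.$$

Let $T(K)$ be the convex set of points that have a certificate over $K$. We put $T^0(G):=\mathrm{FRAC}(G)$ and $T^{k}(G):=T(T^{k-1}(G))$. The first iterate,

$$\widehat{\mathrm{TH}}(G):=T^1(G),$$

is the strengthening of the theta body $\mathrm{TH}(G)$ introduced by Bianchi, Escalante, Nasini and Tunçel [6].

A certificate over $\mathrm{FRAC}(G)$ will be called a *certificate in $G$*. It is nonnegative and vanishes on the edges of $G$. Let $M_+(G)$ be the set of certificates in $G$ that also satisfy $Y(e_0-e_v)\in\mathrm{cone}(\mathrm{FRAC}(G))$ for every $v$. Explicitly, the additional constraints are

$$\begin{aligned}x_u+x_v-Y_{uv}&\le1 &&(u,v\in V),\\ x_u+x_w+x_v-Y_{uv}-Y_{wv}&\le 1&&(uw\in E,\ v\in V).\end{aligned}\tag{1}$$

Then $N_+(G)$ is the set of points with a certificate in $M_+(G)$. Both kinds of linear constraints have been used as cutting planes for the theta body [11].

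The standard tool for deriving valid inequalities for $N_+(G)$ is Lemma 1.5 of [13]. We recall its proof, because it makes no use of (1).

**Lemma 1.1** ([13]). *Let $a\ge0$ and $b\geq 0$. If $a^Tx\le b$ holds on $K\cap\{x:x_v=1\}$ whenever $a_v>0$, then it holds on $T(K)$.*

**Proof.** If $Y$ is a certificate for $x$ over $K$, then $(a^Tx)^2\le\sum_{v}a_v\sum_u a_uY_{uv}\le b\,a^Tx$. □

In particular $T^1(G)\subseteq T^0(G)$, so the sets $T^k(G)$ decrease with $k$. Setting $x_v=1$ *destroys* $v$, that is, it removes $v$ and its neighbors. By induction, $T^k(G)$ satisfies every valid inequality for $\mathrm{STAB}(G)$ with nonnegative coefficients whose support has stability number at most $k$. Hence $T^{\alpha(G)}(G)=\mathrm{STAB}(G)$.

A graph is *near-bipartite* if destroying any one node leaves a bipartite graph. Let $\mathrm{NB}(G)$ be the polytope defined by the valid inequalities of the stable set polytopes of all near-bipartite induced subgraphs of $G$. These include the clique, odd-hole, odd-antihole and odd-wheel inequalities. Lemma 1.1 gives

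$$N_+(G)\subseteq\widehat{\mathrm{TH}}(G)\subseteq \mathrm{NB}(G).\tag{2}$$

Thus none of these classical inequalities needs the constraints (1). The paper [6] ends by asking, in effect, whether (1) has any influence on the projection. We consider that question together with two weaker forms of it.

**Q.1.** Is $N_+(G)=\mathrm{NB}(G)\cap\widehat{\mathrm{TH}}(G)$ for every graph $G$?

**Q.2.** Is $N_+(G)$ always the intersection of some polyhedron with $\widehat{\mathrm{TH}}(G)$, or with another body of the same kind?

**Q.3.** Does a moderate number of iterations of $T$ imply the inequalities of $N_+(G)$, at least approximately?

Sections 2–4 answer these questions negatively. Theorem 2.4 gives a counterexample to Q.1 with 11 nodes. Theorem 3.6 answers Q.2 for every relaxation that respects complete joins, as $\mathrm{TH}$ and $\widehat{\mathrm{TH}}$ do. Our main result is Theorem 4.8. It gives bounded-degree graphs on which $N_+(G)$ bounds $\alpha(G)$ within a factor $1+\varepsilon$, while $T^k(G)$ is off by a factor of at least $51/50-\varepsilon$ for all $k\le c|V(G)|$. The degree bound and the constant $c>0$ depend only on $\varepsilon$.

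Linear lower bounds on the number of iterations of $N_+$ itself are known, both for reaching $\mathrm{STAB}(G)$ [4] and for approximating vertex cover [14]. They apply to $T$ as well, but they cannot separate the two operators, since the points they construct lie in $N_+(G)$. Linear lower bounds for the exactness of a copositive hierarchy, which also admits a recursion by node destruction, appear in [16]. We know of no earlier graph with $N_+(G)\ne\widehat{\mathrm{TH}}(G)$.

Throughout, $x(U):=\sum_{v\in U}x_v$, and $\chi^U$ is the incidence vector of $U$.

## 2. A graph $F$ with $N_+(F)\neq\widehat{\mathrm{TH}}(F)$

**Definition 2.1.** The graph $F$ has nodes $c,1,\dots,6,p,p',q,q'$. Its edges are those of the path $1,2,\dots,6$ and of the four triangles

$$Q_1:=\{p,p',1\},\qquad Q_2:=\{q,q',6\},\qquad\{p,p',c\},\qquad\{q,q',c\}.$$

So $F$ is a 9-cycle in which both neighbors of $c$ have been replicated. We first adapt to $F$ the argument by which the odd-cycle inequalities are derived in [13]. The parameter $\tau$ will be needed in Section 3.

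**Lemma 2.2.** *Let $Y\in M_+(F)$ be a certificate for $x$, and let $\tau\ge0$. If $Y-\tau e_0e_0^T$ is PSD and $x(Q_1)=x(Q_2)=1-\tau$, then $x(V(F))\le4-2\tau$.*

**Proof.** For a clique $Q$, put $d_Q:=e_0-\sum_{v\in Q}e_v$, so that $d_Q^TYd_Q=1-x(Q)$. For $i=1,2$ we get $d_{Q_i}^T(Y-\tau e_0e_0^T)d_{Q_i}=0$, and therefore $Yd_{Q_i}=\tau e_0$.

The vector $f:=4e_0-\sum_{v\in V(F)}e_v$ can be written in two ways:

$$f=d_{Q_1}+d_{23}+d_{45}+d_{Q_2}-e_c,$$
$$f=d_{12}+d_{34}+d_{56}+(e_0-e_c)-(e_p+e_{p'}+e_q+e_{q'}).$$

Note that $(e_0-e_c)^TYe_c=0$. The first expression and (1) give $(e_0-e_c)^TYf\ge2\tau$. The second expression and $Ye_c\in\mathrm{cone}(\mathrm{FRAC}(F))$ give $e_c^TYf\ge0$. Adding these, we obtain $4-x(V(F))=e_0^TYf\ge2\tau$. □

**Lemma 2.3.** *For some $t\in(0,1/4]$, the point $\bar x$ given by*

$$\bar x_c=\frac{2+t}7,\qquad \bar x_1=\dots=\bar x_6=\frac37,\qquad \bar x_p=\bar x_{p'}=\bar x_q=\bar x_{q'}=\frac27$$

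*belongs to $\widehat{\mathrm{TH}}(F)$.*

**Proof.** Consider the following matrix, indexed by $0,c,1,\dots,6$:

$$X(t):=\begin{pmatrix}
7&2+t&3&3&3&3&3&3\\
2+t&2+t&2+t&0&1&1&0&2+t\\
3&2+t&3&0&2&1-2t&1+2t&2-2t\\
3&0&0&3&0&2+2t&1-2t&1+2t\\
3&1&2&0&3&0&2+2t&1-2t\\
3&1&1-2t&2+2t&0&3&0&2\\
3&0&1+2t&1-2t&2+2t&0&3&0\\
3&2+t&2-2t&1+2t&1-2t&2&0&3
\end{pmatrix}.$$

The matrix $X(0)$ is the sum of $\binom1{\chi^S}\binom1{\chi^S}^T$ over the seven sets

$$\{1,3,5\},\ \{3,5\},\ \{2,5\},\ \{2,4\},\ \{2,4,6\},\ \{c,1,3,6\},\ \{c,1,4,6\}.$$

Their incidence vectors are affinely independent, since their differences include

$$e_1,\quad e_6,\quad e_3-e_2,\quad e_5-e_4,\quad e_3-e_4,\quad e_c+e_6-e_5.$$

Each set has exactly two elements in $\{c,2,3,4,5\}$. Hence $X(0)$ is PSD, with kernel spanned by $\varphi:=2e_0-e_c-e_2-e_3-e_4-e_5$. Moreover,

$$\varphi^TX(t)\varphi=-4t+t+2(2t+2t-2t)=t.$$

In a basis consisting of $\varphi$ and a basis of $\varphi^\perp$, the block on $\varphi^\perp$ is positive definite for small $t$, and its Schur complement is $t-O(t^2)$. We can therefore fix $t\in(0,1/4]$ such that $X:=X(t)$ is PSD.

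Let $X/7$ be the Gram matrix of vectors $\mathbf u_0,\mathbf u_c,\mathbf u_1,\dots,\mathbf u_6$. Take vectors $\mathbf a,\mathbf b$ of squared length $1/7$, orthogonal to these and to each other, and put

$$\mathbf u_p,\mathbf u_{p'}:=\tfrac12(\mathbf u_0-\mathbf u_1)\pm\mathbf a,\qquad \mathbf u_q,\mathbf u_{q'}:=\tfrac12(\mathbf u_0-\mathbf u_6)\pm\mathbf b .$$

The Gram matrix $Y$ of all twelve vectors satisfies $Ye_0=\mathrm{diag}(Y)=\binom1{\bar x}$ and vanishes on $E(F)$.

Let $y=Ye_v$ for a node $v$. If $v\notin\{p,p'\}$, then $y_p=y_{p'}=(y_0-y_1)/2$. Otherwise $\{y_p,y_{p'}\}=\{y_0,0\}$ and $y_1=y_c=0$. The same holds for $q,q'$ and $6$. Thus $y\in\mathrm{cone}(\mathrm{FRAC}(F))$ as soon as

$$y_c,y_1,\dots,y_6\ge0,\qquad y_i+y_{i+1}\le y_0\ \ (1\le i\le5),\qquad 2y_c\le y_0+\min\{y_1,y_6\}.\tag{3}$$

Up to scaling and the symmetry $i\mapsto7-i$, the vector $(y_0,y_c,y_1,\dots,y_6)$ is one of $Xe_c$, $Xe_1$, $Xe_2$, $Xe_3$ and

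$$X(e_0-e_1)=(4,\,0,\,0,\,3,\,1,\,2+2t,\,2-2t,\,1+2t)^T.$$

Each of these five vectors satisfies (3) for $0\le t\le1/4$. □

We keep $t$ and $\bar x$ fixed in this section and the next.

**Theorem 2.4.** $N_+(F)\ne\mathrm{NB}(F)\cap\widehat{\mathrm{TH}}(F)$.

**Proof.** By Lemma 2.3 and (2), $\bar x$ belongs to the right-hand side. It satisfies $\bar x(Q_1)=\bar x(Q_2)=1$ and $\bar x(V(F))=4+t/7$. Lemma 2.2 with $\tau=0$ shows that $\bar x\notin N_+(F)$. □

## 3. No polyhedron completes the description

One might hope to repair the equality in Q.1 by enlarging the family of combinatorial inequalities, or by choosing another variant of the theta body. We show that neither change helps, within a broad class of variants.

The *complete join* $G_1\vee G_2$ is the disjoint union of $G_1$ and $G_2$ together with all edges between them.

**Definition 3.1.** Let $\mathcal R$ assign to every graph $G$ a convex set $\mathcal R(G)\subseteq[0,1]^{V(G)}$. We say that $\mathcal R$ *respects joins* if, for all graphs $G_1$ and $G_2$,

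$$\mathcal R(G_1\vee G_2)=\{((1-\lambda)x^1,\lambda x^2):\ x^1\in\mathcal R(G_1),\ x^2\in\mathcal R(G_2),\ 0\le\lambda\le1\}.$$

The stable set polytope has this property. The next lemma shows that $\widehat{\mathrm{TH}}$ has it too. The same standard projection argument applies to $\mathrm{TH}$ and to its variant with nonnegative matrices.

**Lemma 3.2.** *The certificates in $G_1\vee G_2$ are exactly the matrices $(1-\lambda)Y^1+\lambda Y^2$, where $0\le\lambda\le1$ and $Y^i$ is a certificate in $G_i$ padded with zeros.*

**Proof.** Padded certificates are certificates in the join, and so are their convex combinations.

Conversely, let $Y$ be a certificate in the join, with Gram vectors $\mathbf u_i$. The vectors of $G_1$ are orthogonal to those of $G_2$. Let $\mathbf w$ be the projection of $\mathbf u_0$ on the span of the latter, and put $\lambda:=\|\mathbf w\|^2$. Then $Y$ is the sum of the padded Gram matrices of

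$$(\mathbf u_0-\mathbf w,(\mathbf u_v)_{v\in V(G_1)})\qquad\text{and}\qquad(\mathbf w,(\mathbf u_v)_{v\in V(G_2)}).$$

The conditions on the columns $Ye_v$ are homogeneous and do not involve $Y_{00}$. So these two matrices are $1-\lambda$ and $\lambda$ times certificates in $G_1$ and $G_2$, respectively. □

Since certificates are nonnegative, a constraint in (1) holds automatically when the values of $x$ appearing in it sum to at most $1$. This shows that the body chosen in [6] is the best one of its kind.

**Lemma 3.3.** *If $\mathcal R$ respects joins and $N_+(G)\subseteq\mathcal R(G)$ for every $G$, then $\widehat{\mathrm{TH}}(G)\subseteq\mathcal R(G)$ for every $G$.*

**Proof.** Let $x\in\widehat{\mathrm{TH}}(G)$. The point $\frac14(x,1,1,1)$ lies in $\widehat{\mathrm{TH}}(G\vee K_3)$ and has no coordinate above $1/4$. Hence it lies in $N_+(G\vee K_3)$, and so it equals $((1-\lambda)x^1,\lambda x^2)$ with $x^1\in\mathcal R(G)$ and $x^2\in\mathcal R(K_3)$.

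As $K_3$ is a join of three single nodes, the coordinates of $x^2$ sum to at most $1$. Therefore $\lambda\ge3/4$, and $x=4(1-\lambda)x^1$ is a convex combination of $x^1$ and $0$. □

We now compute a section of $N_+(F\vee G)$. Put

$$\tau:=\frac{t}{21+t},\qquad x^*:=(1-\tau)\bar x .$$

Then $0<\tau\le1/7$, $x^*(Q_1)=x^*(Q_2)=1-\tau$ and $x^*(V(F))=4-\tau$.

**Lemma 3.4.** *There is $\mu$ with $0<\mu<\tau$ such that, for every graph $G$,*

$$\{w:(x^*,w)\in N_+(F\vee G)\}=\mu\,\widehat{\mathrm{TH}}(G).$$

**Proof.** Consider the numbers $\lambda\geq 0$ for which $x^*$ has a certificate $Z\in M_+(F)$ with $Z-\lambda e_0e_0^T$ PSD.

We first show that $\tau/4$ is such a number. The point $x':=x^*/(1-\tau/4)$ satisfies $x'\le\bar x$ and $x'(V(F))=4$. Merge $p$ with $p'$ and $q$ with $q'$, adding their values. The resulting point satisfies the edge inequalities and the odd-cycle inequality of $C_9$, so it lies in $\mathrm{STAB}(C_9)$ (see [9]). Splitting the merged nodes again gives $x'\in\mathrm{STAB}(F)$. If $Z'\in M_+(F)$ is a certificate for $x'$, we may take $Z=(1-\tau/4)Z'+(\tau/4)e_0e_0^T$.

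By compactness there is a largest such number $\mu$, and $\mu\geq\tau/4$. If $\mu\ge\tau$, Lemma 2.2 would give $4-\tau\le4-2\tau$. Hence $\mu<\tau$.

Let $Y\in M_+(F\vee G)$ be a certificate for $(x^*,w)$, and write $Y=(1-\lambda)Y^1+\lambda Y^2$ as in Lemma 3.2. Its principal submatrix on $\{0\}\cup V(F)$ belongs to $M_+(F)$ and equals $(1-\lambda)Y^1+\lambda e_0e_0^T$. So $\lambda\le\mu$, and $w\in\lambda\widehat{\mathrm{TH}}(G)\subseteq\mu\widehat{\mathrm{TH}}(G)$.

Conversely, let $Z$ attain $\mu$, and let $Y^2$ be a certificate for $w/\mu$ in $G$. By Lemma 3.2, $(Z-\mu e_0e_0^T)+\mu Y^2$ is a certificate for $(x^*,w)$ in $F\vee G$. The constraints (1) that involve only nodes of $F$ hold because $Z\in M_+(F)$. In each of the others, the values of the nodes sum to at most $\frac37+\frac37+\frac17=1$. □

We also need the following consequence of Corollary 3.9 and Theorem 3.11 of [6], which exhibit a planar section bounded in part by an arc of a hyperbola.

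**Theorem 3.5** ([6]). *There is an 8-node graph $\hat G$ such that $\widehat{\mathrm{TH}}(\hat G)$ is not a polyhedron.*

We can now answer Q.2.

**Theorem 3.6.** *Let $G^*$ be the 19-node graph $F\vee\hat G$. Suppose that $\mathcal R$ respects joins and that $N_+(G)\subseteq\mathcal R(G)$ for every $G$. Then there is no polyhedron $P$ with*

$$N_+(G^*)=P\cap\mathcal R(G^*).$$

*In particular, there is none for $\mathcal R=\widehat{\mathrm{TH}}$.*

**Proof.** Suppose that $P$ exists. Put $B:=\widehat{\mathrm{TH}}(\hat G)$ and $P':=\{w\ge0:(x^*,w)\in P\}$. By Lemmas 3.2 and 3.3, $(x^*,w)\in\mathcal R(G^*)$ for every $w\in\tau B$. Lemma 3.4 then gives

$$P'\cap\tau B\subseteq\mu B\subseteq P'.$$

Suppose that some $w\in P'$ lies outside $\mu B$. The set $B$ is compact and convex, and it contains $0$ and the unit vectors. Since $\mu<\tau$, the segment from $0$ to $w$ contains a point of $\tau B\setminus\mu B$. This point lies in $P'$, which contradicts the first inclusion.

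Hence $\mu B=P'$ is a polyhedron, contrary to Theorem 3.5. □

## 4. A constant gap after linearly many iterations

The gap in Theorem 2.4 is small, and it disappears after at most $\alpha(F)=4$ iterations of $T$. To answer Q.3, we show that on locally sparse graphs a single certificate with short-range correlations yields a point surviving linearly many iterations. We then construct such a certificate for a point far from $N_+(G)$.

The use of locally sparse graphs and their long paths follows [2,15]. Enlarging the set of fixed nodes under an expansion bound is in the spirit of [1], and discarding a random distance layer is Baker's shifting idea [5]. Our first lemma has a counterpart for $N_+$ in [3].

**Lemma 4.1.** *Let $\pi:\mathbb R^{V(G)}\to\mathbb R^{V(G')}$ be a map each of whose coordinates is the constant $0$, the constant $1$, or a coordinate of the argument. If $\pi$ maps $\mathrm{FRAC}(G)$ into $\mathrm{FRAC}(G')$, then it maps $T^k(G)$ into $T^k(G')$ for every $k$.*

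**Proof.** We use induction on $k$. Let $L$ be the matrix with $L\binom1x=\binom1{\pi(x)}$; each of its rows is zero or a unit vector. Let $Y$ be a certificate for $x$ over $T^{k-1}(G)$. Then $LYL^T$ is PSD, and its diagonal and zeroth column equal $\binom1{\pi(x)}$.

Each column of $LYL^T$ is zero or of the form $LYe_i$. Every $Ye_i$ lies in $\mathrm{cone}(T^{k-1}(G))$; for $i=0$ this holds because $T^k(G)\subseteq T^{k-1}(G)$. By induction, $LYL^T$ is a certificate over $T^{k-1}(G')$. □

In particular, coordinates may be set to zero. By convexity, $0\le x'\le x$ and $x\in T^k(G)$ imply $x'\in T^k(G)$.

For a set $U$ of nodes, let $e(U)$ be the number of edges inside $U$. Let $\Gamma_r(U)$ be the set of nodes at distance at most $r$ from $U$.

**Definition 4.2.** A graph is *$(g,M)$-sparse* if it has no cycle of length less than $g$, and $e(U)\le(1+1/g)|U|$ whenever $|U|\le M$. A certificate $Y$ for $z$ is *$r$-local* if $Y_{uv}=z_uz_v$ whenever $u$ and $v$ are at distance more than $r$.

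**Lemma 4.3.** *Let $\ell\ge2$ and $b\ge0$ be integers, and let $g\ge3(b+1)(\ell+3)$. Let $G$ be a $(g,M)$-sparse graph with at most $M$ nodes, and let $W$ be a set of at most $b$ nodes. If $y\in\mathrm{FRAC}(G)$ satisfies $y_u+y_v\le1-1/\ell$ on every edge disjoint from $W$, then $y\in\mathrm{STAB}(G)$.*

**Proof.** We view points of $\mathrm{STAB}(G)$ as vectors of marginals of random stable sets, and use induction on $n:=|V(G)|$.

Suppose that a node $u$ has at most one neighbor. A random stable set of $G-u$ with marginals $y$ contains no neighbor of $u$ with probability at least $y_u$. On that event we add $u$ with the appropriate probability.

So assume that all degrees are at least two. We claim that $G$ has a path of at least $g/3-1$ nodes, all of degree two. This is clear if some component is a cycle. Otherwise, the edges split into paths, possibly closed, with ends of degree at least three and inner nodes of degree two. The number of these paths is

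$$\frac12\sum_{\deg u\ge3}\deg u\le\frac32\sum_u(\deg u-2)=3(|E(G)|-n)\le\frac{3n}g .$$

As $|E(G)|\ge n$, one of them has at least $g/3$ edges, which proves the claim.

By the choice of $g$, this path has a subpath $u_0,u_1,\dots,u_{\ell+1}$ that avoids $W$. For $1\le i\le\ell$, obtain $y^i$ from $y$ by setting the value of $u_i$ to zero and multiplying the values of the other nodes among $u_1,\dots,u_\ell$ by $\ell/(\ell-1)$. Then $y^i\in\mathrm{FRAC}(G)$, and $y$ is the average of the $y^i$.

By induction, the restriction of $y^i$ to $G-\{u_1,\dots,u_\ell\}$ lies in the stable set polytope. We add back $u_1,\dots,u_{i-1}$ and $u_\ell,\dots,u_{i+1}$ in this order, each as a node with one neighbor. This shows that $y^i\in\mathrm{STAB}(G)$. □

**Lemma 4.4.** *Let $\Delta,\ell\ge2$ and $R\ge r\ge1$ be integers, and put*

$$C:=\Delta^{3R+1},\qquad g:=3(C+1)(\ell+3).$$

*Let $G$ be $(g,M)$-sparse with maximum degree at most $\Delta$. Suppose that $z$ has an $r$-local certificate in $G$, and that $z_u+z_v\le1-1/\ell$ on every edge. Then*

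$$\Big(1-\frac1R\Big)z\in T^k(G)\qquad\text{for }k:=\Big\lfloor \frac M{4C^3}\Big\rfloor.$$

**Proof.** Put $\rho:=1-1/R$, and note that every ball of radius $3R$ has at most $C$ nodes. For $U\subseteq V(G)$, define $x^U_u:=\lambda^U_uz_u$, where

$$\lambda^U_u:=\begin{cases}0&\text{if }u\in U,\\ 1&\text{if }u\in\Gamma_R(U)\setminus U,\\ \rho&\text{otherwise.}\end{cases}$$

Let $\Phi(U):=|U|-C\,(e(U)-|U|)$. Call $U$ *$i$-admissible* if $|U|\le M$ and $\Phi(U)\le2C^2i$. Since $g\ge2C$, sparsity gives $\Phi(U)\ge|U|/2$ for such a set. Hence

$$|U|\le4C^2i.\tag{4}$$

We prove, by downward induction on $i\le k$, that $x^U\in T^{k-i}(G)$ for every $i$-admissible $U$. The lemma is the case $i=0$, $U=\emptyset$. The case $i=k$ holds because $0\le x^U\le z$.

Let $i<k$, and let $U$ be $i$-admissible. Let $\Lambda$ be the second moment matrix of $\binom1\xi$, where the $\xi_u$ are independent $0,1$ variables with means $\lambda^U_u$. Let $Y^U$ be the entrywise product of $\Lambda$ and the given certificate $Y$. It is PSD, with diagonal and zeroth column $\binom1{x^U}$.

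If $x^U_v=0$, then $Y^Ue_v=0$. Fix $v$ with $x^U_v>0$, and write $Y^Ue_v=x_v^U\binom1y$. Then $y_v=1$ and $y_u=\lambda^U_uY_{uv}/z_v$ for $u\ne v$. Consequently,

$$y\in\mathrm{FRAC}(G),\qquad y=0\text{ on }U,\qquad y=x^U\text{ outside }\Gamma_r(v).\tag{5}$$

It suffices to show that $y\in T^{k-i-1}(G)$.

*Enlarging $U$.* Consider the subgraph induced by $\Gamma_{2R}(U\cup\{v\})\setminus U$, and let $L_0$ be the union of its components that meet $\Gamma_r(v)$. For $1\le j\le R$, let $L_j$ be the set of nodes at distance exactly $j$ from $L_0$ in $G-U$. Put

$$D_j:=L_0\cup\dots\cup L_j,\qquad U_j:=U\cup D_j\qquad(0\le j\le R).$$

No node of $L_1$ lies in $\Gamma_{2R}(U\cup\{v\})$, since it would then belong to $L_0$. So $L_1,\dots,L_R$ avoid $\Gamma_R(U)$. Also $\Gamma_{r+1}(v)\setminus U\subseteq L_0\cup (\Gamma_{r+1}(v)\setminus\Gamma_r(v))$, that is, every node of $\Gamma_r(v)\setminus U$ lies in $L_0$. From (5) we get

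$$y=x^U\text{ outside }L_0,\qquad y=\rho z\text{ on }L_1\cup\dots\cup L_R.\tag{6}$$

*Each $U_j$ is $(i+1)$-admissible.* We have $U_j\subseteq\Gamma_{3R}(U\cup\{v\})$. By (4),

$$|U_j|\le C(4C^2i+1)\le4C^3k\le M.$$

Let $a$ be the number of edges between $L_0$ and $U$. A shortest path from a node of $L_0$ to $U\cup\{v\}$ either ends at $v$, or stays in $L_0$ until it uses one of these $a$ edges. So $D_j$ is covered by $a+1$ balls of radius $3R$, and $|D_j|\le C(a+1)$.

Every component of $G[D_j]$ meets $\Gamma_r(v)$, so there are at most $C$ components and $e(D_j)\ge|D_j|-C$. It follows that

$$\Phi(U_j)\le\Phi(U)+C(a+1)-C(a-C)\le\Phi(U)+2C^2 .$$

Thus $U_j$ is $(i+1)$-admissible, and by induction $x^{U_j}\in T^{k-i-1}(G)$.

*Dominating $y$.* Define $y^*$ on $D_R$ by $y^*:=y$ on $L_0$ and $y^*:=z$ on the other layers. Outside $\Gamma_r(v)$ we have $y^*\le z$. An edge of $G[D_R]$ that meets $\Gamma_r(v)$ lies inside $L_0$, because $r+1\le2R$. So Lemma 4.3 applies to $G[D_R]$ and $y^*$, with $W=\Gamma_r(v)\setminus U$ and $b=C$. Let $I$ be a random stable set of $G[D_R]$ with marginals $y^*$.

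Choose $j$ uniformly from $\{1,\dots,R\}$, independently of $I$. The set $I\cap D_{j-1}$ and all its neighbors lie in $U_j$, where $x^{U_j}$ vanishes. By Lemma 4.1, the point $x^{U_j}+\chi^{I\cap D_{j-1}}$ belongs to $T^{k-i-1}(G)$, and hence so does its expectation $w$. We compare $w$ with $y$, using (5) and (6).

- On $U\cup L_0$ we have $w=y$.
- Let $u\in L_h$ with $1\le h\le R$. Given $j$, the expected value at $u$ is $z_u$ if $j>h$, coming from $I$. It is also $z_u$ if $j<h$, since then $u\in\Gamma_R(U_j)\setminus U_j$. It is $0$ if $j=h$. So $w_u=\rho z_u=y_u$.
- Outside $U_R$ we have $x^{U_j}\ge x^U=y$ for every $j$.

Therefore $0\le y\le w$, and $y\in T^{k-i-1}(G)$. □

We turn to the construction. For a simple graph $H$, let $S(H)$ be obtained by replacing each edge $ij$ with a path $i,s_{ij},s_{ji},j$. On such a path the constraints (1) bound $Y_{ij}$ linearly in $x$, which makes an eigenvalue argument available to $N_+$.

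**Lemma 4.5.** *Let $H$ be $d$-regular on $m$ nodes, with all adjacency eigenvalues at least $-\theta$, where $\theta\ge0$. Then every $x\in N_+(S(H))$ satisfies*

$$\frac d3\sum_{i\in V(H)}x_i+\sum_{ij\in E(H)}(x_{s_{ij}}+x_{s_{ji}})\le\frac{5dm}9+\frac{\theta m}2 .$$

**Proof.** Let $Y\in M_+(S(H))$ be a certificate for $x$, and let $ij\in E(H)$. The condition on $Ye_i$ gives $Y_{i,s_{ij}}=0$ and $Y_{i,s_{ji}}+Y_{ij}\le x_i$. Applying (1) to the node $i$ and the edge $s_{ij}s_{ji}$, we obtain

$$x_{s_{ij}}+x_{s_{ji}}\le1-x_i+Y_{i,s_{ji}}\le1-Y_{ij}.$$

Let $A$ be the adjacency matrix of $H$, $J$ the all-ones matrix, and $\beta:=x(V(H))/m$. The matrix $A+\theta I-\frac dmJ$ is PSD. Since $Y$ is PSD, we also have $\sum_{i,j\in V(H)}Y_{ij}\ge(\beta m)^2$. Therefore

$$2\sum_{ij\in E(H)}Y_{ij}\ge dm\beta^2-\theta m .$$

So the left-hand side in the statement is at most $dm\left(\frac\beta3+\frac12-\frac{\beta^2}2\right)+\frac{\theta m}2$. The expression in parentheses has maximum $5/9$, attained at $\beta=1/3$. □

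Without (1), a larger value is attained.

**Lemma 4.6.** *For every simple graph $H$, the point $z$ with $z_i=1/3$ for $i\in V(H)$ and $z_{s_{ij}}=41/90$ for all subdivision nodes has a $4$-local certificate in $S(H)$.*

**Proof.** Take a unit vector $\mathbf u_0$, a plane for each node of $H$, and a plane for each edge of $H$, all mutually orthogonal. In the plane of node $i$, choose orthogonal vectors $\mathbf f_i,\mathbf g_i$ with $\|\mathbf f_i\|^2=1/2$ and $\|\mathbf g_i\|^2=1$. In the plane of edge $ij$, choose vectors $\mathbf n_{ij},\mathbf n_{ji}$ of squared length $187$ with inner product $-182$. Define

$$90\,\mathbf u_i:=30\,\mathbf u_0+60\,\mathbf f_i,$$
$$90\,\mathbf u_{s_{ij}}:=41\,\mathbf u_0+(-41\,\mathbf f_i+15\,\mathbf g_i)+(19\,\mathbf f_j-24\,\mathbf g_j)+\mathbf n_{ij}.$$

Let $Y$ be the Gram matrix of the vectors $\mathbf u$. It is PSD and $Ye_0=\binom1z$.

The following table lists $8100\,Y_{vu}$ as $u$ runs along the path that replaces an edge $ab$ of $H$. It covers all cases, because two distinct edges of $H$ share at most one end.

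| $v$ | $8100\,z_v$ | edge $ab$ | $u=a$ | $u=s_{ab}$ | $u=s_{ba}$ | $u=b$ |
|---|---|---|---|---|---|---|
| $i$ | 2700 | $a=i$ | 2700 | 0 | 1800 | 900 |
| $i$ | 2700 | $i\notin\{a,b\}$ | 900 | 1230 | 1230 | 900 |
| $s_{ij}$ | 3690 | $a=i,\ b=j$ | 0 | 3690 | 0 | 1800 |
| $s_{ij}$ | 3690 | $a=i,\ b\ne j$ | 0 | 2746.5 | 931.5 | 1230 |
| $s_{ij}$ | 3690 | $a=j,\ b\ne i$ | 1800 | 931.5 | 2437.5 | 1230 |
| $s_{ij}$ | 3690 | $\{a,b\}\cap\{i,j\}=\emptyset$ | 1230 | 1681 | 1681 | 1230 |

The first and third rows show that $\mathrm{diag}(Y)=Ye_0$. In every row the last four entries are nonnegative, and any two consecutive ones sum to at most $8100\,z_v$. Hence $Y$ is a certificate in $S(H)$.

Finally, $Y_{uv}=z_uz_v$ unless $\mathbf u_u$ and $\mathbf u_v$ both use the plane of some node $i$ of $H$. In that case $u$ and $v$ are both within distance two of $i$. □

We apply these lemmas to random regular graphs. For fixed $d\ge3$ and $g\geq 3$, a uniformly random $d$-regular graph on $m$ nodes has the following properties as $m\to\infty$ through even values.

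- With probability tending to one, all its adjacency eigenvalues are at least $-3\sqrt d$ [10].
- For some $\gamma=\gamma(d,g)>0$, with probability tending to one, at least $(d-2-2/g)|U|$ edges leave each set $U$ of at most $\gamma m$ nodes [12, Section 4.6]. Equivalently, $e(U)\le(1+1/g)|U|$ for these sets.
- With probability bounded away from zero, it has no cycle of length less than $g$ [8].

Together they give the following.

**Theorem 4.7** ([8,10,12]). *For all $d,g\ge3$ there is $\gamma>0$ such that, for every sufficiently large even $m$, some $d$-regular graph on $m$ nodes is $(g,\gamma m)$-sparse and has all adjacency eigenvalues at least $-3\sqrt d$.*

We can now prove the main result.

**Theorem 4.8.** *For every $\varepsilon>0$ there are $d$ and $c>0$, and infinitely many graphs $G$ of maximum degree $d$, such that*

$$\max\{x(V(G)):x\in N_+(G)\}\le(1+\varepsilon)\,\alpha(G),$$

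*while for every $k\le c\,|V(G)|$,*

$$\max\{x(V(G)):x\in T^k(G)\}\ge\Big(\frac{51}{50}-\varepsilon\Big)\alpha(G).$$

**Proof.** Assume $\varepsilon<1$. Choose a multiple $d$ of $3$ with $3/\sqrt d\le\varepsilon/3$, and an integer $R\ge\max\{4,3/\varepsilon\}$. Let $C$ and $g$ be as in Lemma 4.4 for $\Delta=d$, $r=4$ and $\ell=12$. Take $\gamma$ and a graph $H$ on $m$ nodes from Theorem 4.7.

Let $G$ be obtained from $S(H)$ by replacing each node of $H$ with $d/3$ pairwise nonadjacent copies having the same neighbors. Then $G$ has $4dm/3$ nodes and maximum degree $d$.

Select each node of $H$ independently with probability $1/3$. Take all copies of the selected nodes. On each edge of $H$ whose ends are not both selected, take one subdivision node next to an unselected end. This gives a stable set of $G$, so

$$\alpha(G)\ge\frac{dm}9+\frac89\cdot\frac{dm}2=\frac{5dm}9 .$$

Let $x\in N_+(G)$. For $h=1,\dots,d/3$, the $h$th copies and the subdivision nodes induce $S(H)$, and the restriction of $x$ to them lies in $N_+(S(H))$. Averaging the inequality of Lemma 4.5 over $h$, we get

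$$x(V(G))\le\frac{5dm}9+\frac{3\sqrt d\,m}2\le\Big(1+\frac\varepsilon3\Big)\frac{5dm}9.\tag{7}$$

This proves the first assertion. It also shows that $\alpha(G)$ is at most the right-hand side of (7).

Next, $S(H)$ is $(g,\gamma m)$-sparse. Subdividing does not shorten cycles. For $U\subseteq V(S(H))$, put $U':=U\cap V(H)$. A subdivided edge contributes more edges than subdivision nodes to $U$ only if its whole path lies in $U$, and then it contributes exactly one more. Hence, for $|U|\le\gamma m$,

$$e(U)-|U|\le e_H(U')-|U'|\le|U|/g .$$

The point $z$ of Lemma 4.6 satisfies $z_u+z_v\le82/90\le1-1/12$ on every edge. By Lemma 4.4, $(1-1/R)z\in T^k(S(H))$ for every integer $k\le\gamma m/(4C^3)$. This bound equals $c\,|V(G)|$ for $c:=3\gamma/(16dC^3)$.

By Lemma 4.1, copying coordinates gives a point of $T^k(G)$. Its coordinates sum to

$$\Big(1-\frac1R\Big)\Big(\frac{dm}9+\frac{41dm}{90}\Big)=\Big(1-\frac1R\Big)\frac{51}{50}\cdot\frac{5dm}9\ge\frac{51}{50}\cdot\frac{1-\varepsilon/3}{1+\varepsilon/3}\,\alpha(G)\ge\Big(\frac{51}{50}-\varepsilon\Big)\alpha(G).\qquad\square$$

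For small $\varepsilon$, then, one application of $N_+$ proves a bound on these graphs that cannot be approached by $c|V(G)|$ nested applications of Lemma 1.1.

Both orders of magnitude in Theorem 4.8 are best possible. The number of iterations cannot be superlinear, since $T^{\alpha(G)}(G)=\mathrm{STAB}(G)$. The ratio between the two bounds cannot be unbounded for $k\geq1$: the constraints (1) are automatic when no coordinate exceeds $1/3$, so $\frac13\widehat{\mathrm{TH}}(G)\subseteq N_+(G)$. We do not claim that the constant $51/50$ is optimal.

Our examples do not exhibit a facet-defining inequality of $\mathrm{STAB}(G)$ that is valid for $N_+(G)$ but not for $\widehat{\mathrm{TH}}(G)$, and we do not know whether one exists. In particular, they do not decide the conjecture of [7] that $N_+(G)=\mathrm{STAB}(G)$ only if $\mathrm{NB}(G)=\mathrm{STAB}(G)$.
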